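# Worst-case Time to Admissibility of Q-learning for Weakly Coupled $H_2/H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Wang, Zhao and Shi proposed a Q-learning algorithm for stochastic $H_2/H_\infty$ control and stated that its policy becomes admissible after finitely many iterations. This paper determines the worst-case order of that number, for exact expectations and zero initial values. The optimal disturbance-free cost is assumed to be at most $\kappa$ times a positive definite state weight, and a normalized disturbance coupling is at most a small constant $\eta$. The algorithm then converges, and its policies are admissible after $O(\kappa\ln\kappa)$ iterations. For every fixed small $\eta>0$, we construct plants with at most $\kappa^3$ states on which all of the first $\Omega(\eta\kappa\ln\kappa)$ policies are inadmissible, so no stopping rule can improve the order. Under the same assumptions, single-objective and zero-sum iterations need only $O(\kappa\ln\ln\kappa)$ steps. The gap comes from a loss of monotonicity in the nonzero-sum game.

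## I. Introduction

Mixed $H_2/H_\infty$ control can be posed as a Nash game between a controller and a disturbance [2]. For discrete-time systems with multiplicative noise, the game leads to coupled generalized algebraic Riccati equations (GAREs) [3]. Jiang, Wang, Zhao and Shi [1] approach these equations by Q-learning, extending the zero-sum algorithm of [4]. Their method needs no stabilizing initial gain, so its early policies may be unstable. Following [5], they add a stopping test for stability. They do not estimate when a stabilizing policy appears.

For a single objective, this question has been studied through stopping criteria for value iteration [6] and through stabilizing horizons in predictive control. If the optimal cost is at most $\kappa$ times the stage cost, about $\kappa\ln\kappa$ steps suffice, and this is tight over general nonlinear systems [7], [8]. Bounds for linear-quadratic problems appear in [9], [10], and the role of monotonicity in the stability of Riccati iterates was examined in [11]. These results do not cover nonzero-sum games. For such games, the numerical experiments in [12], [13] show cycling of the Riccati recursion and horizon-dependent stability. We know of no published matching bounds on the time to admissibility for a convergent Nash iteration.

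The contributions, all under Assumption 1 below with $\eta$ small, are as follows.

1. We prove that the exact iteration of [1] converges at a dimension-free rate. Its policies are admissible after $3\kappa\ln\kappa+O(\kappa)$ steps.
2. We prove that $6\kappa\ln\ln\kappa+O(\kappa)$ steps suffice when the $H_2$ value increases monotonically. The same bound holds for the single-objective and zero-sum iterations.
3. Our main result is a family of linear plants on which the iteration of [1] converges but has no admissible policy among its first $\Omega(\eta\kappa\ln\kappa)$ iterates. The construction also shows that the monotonicity asserted in [1, Lemma 5] can fail at arbitrarily weak coupling.

Section II formulates the problem. Section III proves the upper bounds, Section IV gives the construction, and Section V concludes. Three lemmas are proved in the Appendix.

*Notations:* $M[x]:=x^TMx$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. The $j$th unit vector is $e_j$, and $\mathbf 1$ is a vector of ones. An $n\times n$ matrix $M$ acts on $\mathcal R^{2n}$ as $\mathrm{diag}(M,M)$. Constants in $O(\cdot)$ are absolute, and for matrices the bound refers to the spectral norm.

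## II. Problem formulation and preliminary

Consider the system
$$x_{k+1}=A_1x_k+B_1u_k+C_1v_k+(A_2x_k+C_2v_k)\omega_k, \tag{1}$$
where $x_k\in\mathcal R^n$ and the $\omega_k$ are independent scalars with mean zero and variance one. The controller minimizes $\sum_kE(Q[x_k]+|u_k|^2)$, where $Q>0$. The disturbance maximizes this sum minus $\gamma^2\sum_kE|v_k|^2$.

**Definition 1.** A gain $K$ is *admissible* if $u_k=Kx_k$ and $v_k=0$ give $E|x_k|^2\to0$ for every $x_0$.

Put
$$\mathcal A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}C_1\\C_2\end{bmatrix}.$$
With exact expectations and full-rank data, Algorithm 1 of [1] is the following recursion [1, Lemma 2]. Write $X_i=-P_1^{(i)}$ and $Y_i=P_2^{(i)}$, so that $X_0=Y_0=0$. For each $x$, the actions $u=K_2^{(i+1)}x$ and $v=K_1^{(i+1)}x$ solve
$$u=-\mathcal B^TY_iz,\qquad \gamma^2v=\mathcal C^TX_iz,\qquad z=\mathcal Ax+\mathcal Bu+\mathcal Cv. \tag{2}$$
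The values are then updated by
$$\begin{aligned}Y_{i+1}[x]&=Q[x]+|u|^2+Y_i[z],\\ X_{i+1}[x]&=Q[x]+|u|^2-\gamma^2|v|^2+X_i[z].\end{aligned} \tag{3}$$
Fixed points of (2)–(3) solve the coupled GAREs. The stability test of [1], imposed at all nonzero states, is
$$Y_{i+1}-Y_i<Q+K_2^{(i+1)T}K_2^{(i+1)}. \tag{4}$$

Let $S$ be the optimal cost matrix when $v=0$. It satisfies $S=\mathcal T(S)$, where
$$\mathcal T(M)[x]:=\min_u\{Q[x]+|u|^2+M[\mathcal Ax+\mathcal Bu]\}.$$

**Assumption 1.** The matrix $S$ is finite and, for given $\kappa\ge3$ and $\eta>0$,
$$S\le\kappa Q,\qquad \kappa\,\|C_1^TSC_1+C_2^TSC_2\|\le\eta\gamma^2 .$$

Throughout, $\eta\le\eta_0$, where $\eta_0\le1/25$ is a sufficiently small absolute constant.

**Remark 1.** A small $\eta$ makes the attenuation requirement easy to meet. Under the optimal disturbance-free gain, Young's inequality gives
$$S[z]\le S[x]-\tfrac12(Q[x]+|u|^2)+3\eta\gamma^2|v|^2 .$$
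Thus that gain already attains the level $\sqrt{6\eta}\,\gamma$.

**Problem 1.** Under Assumption 1, how many iterations of (2)–(3) may be needed before $K_2^{(i)}$ is admissible?

## III. Iteration bounds for the stochastic $H_2/H_\infty$ problem

### A. Convergence Analysis

In this section and its proofs, we rescale $v$ and change state coordinates so that $\gamma=1$ and $S=I$. With $\theta:=\eta/\kappa$, Assumption 1 becomes
$$Q\ge I/\kappa,\qquad \|\mathcal C\|^2\le\theta .$$
No bound on $\mathcal A$ or $\mathcal B$ is used.

For one step $(X_i,Y_i)\mapsto(X_{i+1},Y_{i+1})$, abbreviate
$$K=K_2^{(i+1)},\qquad \Lambda=K_1^{(i+1)},\qquad G=\mathcal A+\mathcal BK+\mathcal C\Lambda .$$
Then $K=-\mathcal B^TY_iG$ and $\Lambda=\mathcal C^TX_iG$.

The convergence argument in [1] relies on monotonicity, so we give a different one.

**Lemma 1.** At every step, (2) has a unique solution, $I-\mathcal C^TX_i\mathcal C>0$, and $0\le X_i\le Y_i\le\frac54I$. For $i\ge\kappa$ one also has $X_i\ge\frac12I$, $G=O(1)$ and $\Lambda=O(\sqrt\theta)$.

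**Proof.** See Appendix A. ∎

**Lemma 2.** Fix $j\ge1$. Let the prefix $\delta$ denote a quantity at step $i+j$ minus the same quantity at step $i$, and put $d_i=\max(\|\delta X_i\|,\|\delta Y_i\|)$. For $i\ge\kappa$, uniformly in $j$,
$$\delta G=O(d_i),\qquad \delta\Lambda=O(\sqrt\theta\,d_i),\qquad d_i=O(e^{-i/(3\kappa)}).$$

**Proof.** See Appendix B. ∎

**Theorem 1.** Under Assumption 1 with $\eta\le\eta_0$, the iterates converge to a solution $(X,Y)$ of the coupled GAREs. In coordinates where $S=I$, the error at step $i$ is $O(e^{-i/(3\kappa)})$.

**Proof.** The sequence is Cauchy by Lemma 2, and letting $j\to\infty$ gives the rate. The proof of Lemma 1 shows that (2) is nonsingular on the whole set $0\le X\le Y\le\frac54I$. The update is therefore continuous there, and the limit is a fixed point. ∎

### B. Admissibility of the Iterates

**Theorem 2.** There is an absolute constant $c_0$ such that, under Assumption 1 with $\eta\le\eta_0$, the following hold.

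1. If $i\ge3\kappa\ln\kappa+c_0\kappa$, then (4) holds and $K_2^{(i+1)}$ is admissible.
2. If $i\ge6\kappa\ln\ln\kappa+c_0\kappa$ and $Y_{i+1}\ge Y_i$, then $K_2^{(i+1)}$ is admissible.

**Proof.** Put $D=Y_{i+1}-Y_i$ and $\varepsilon=e^{-i/(3\kappa)}$. We have $\mathcal A+\mathcal BK=G+O(\theta)$ and $\theta I\le\eta Q$. Hence (3) gives
$$\tfrac34Q[x]+|Kx|^2+Y_i[(\mathcal A+\mathcal BK)x]\le Y_i[x]+D[x]. \tag{5}$$
In case 1, Lemma 2 gives $D\le I/(2\kappa)\le Q/2$. Thus (4) holds, and (5) is a strict mean-square Lyapunov inequality.

For case 2, we bound the sum of $D$ along a trajectory. The argument has three steps.

*Step 1: a reference loop.* Let $K_*,\Lambda_*,G_*$ correspond to the limit $(X,Y)$. Define
$$\Omega=I+\mathcal B^TY\mathcal B,\qquad F=-\Omega^{-1}\mathcal B^TY\mathcal A,\qquad G_0=\mathcal A+\mathcal BF,$$
$$\mathcal L(M)=G_0^TMG_0,\qquad Q_0=Y-F^TF-\mathcal L(Y).$$
Since $\mathcal B\Omega^{-1}\mathcal B^T\le Y^{-1}$, we have
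$$G_*-G_0=(I-\mathcal B\Omega^{-1}\mathcal B^TY)\mathcal C\Lambda_*=O(\theta).$$
The number $(Y-Q)[x]^{1/2}$ is the minimum over $u$ of
$$\big(|u|^2+Y[\mathcal Ax+\mathcal Bu+\mathcal C\Lambda_*x]\big)^{1/2}.$$
The number $(Y-Q_0)[x]^{1/2}$ is the same minimum without $\mathcal C\Lambda_*x$. Therefore $Q_0=Q+O(\theta)$, which implies
$$\tfrac34Q\le Q_0\le\tfrac32Q,\qquad \mathcal L(Y)\le\big(1-\tfrac1{2\kappa}\big)Y .$$
Completing the square gives
$$Q_0[x]+|u|^2+Y[\mathcal Ax+\mathcal Bu]=Y[x]+\Omega[u-Fx]. \tag{6}$$

Let $\Gamma=Y-Y_i=O(\varepsilon)$. The gain $K$ minimizes the expression for $Y_{i+1}$ when $\Lambda$ is fixed. Replace it by $K_*$ and use $\mathcal C(\Lambda-\Lambda_*)=O(\theta\varepsilon)$. This yields
$$Y_{i+1}\le Y-G_*^T\Gamma G_*+O(\theta\varepsilon)I,$$
and hence $0\le D\le\Gamma-\mathcal L(\Gamma)+O(\theta\varepsilon)Y$. Telescoping gives, for all $j\ge0$,
$$\sum_{k\ge j}\mathcal L^k(D)\le O(\varepsilon)\,e^{-j/(2\kappa)}\,Y. \tag{7}$$

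*Step 2: a gain estimate.* Apply $u_k=Fx_k+w_k$ and $v_k=0$ to (1), with $w$ adapted and $x_0=0$. Give $w$ the norm $(\sum E\,\Omega[w_k])^{1/2}$. Consider the linear map from $w$ to $(D^{1/2}x_k)$, with the mean-square $\ell^2$ norm on the output.

If $w$ is supported before time $a$, then (6) gives $E\,Y[x_a]\le\sum E\,\Omega[w_k]$. By (7), the block of this map from times $s<a$ to times $k\ge a+j$ has norm $O(\sqrt\varepsilon\,e^{-j/(4\kappa)})$.

We now use the classical dyadic decomposition of a triangular array (see [15]). Choose $q$ with $\kappa\le2^q<2\kappa$. Each pair $s<k$ belongs to exactly one of the following classes.

- For some $0\le p<q$, the two times lie in opposite halves of one dyadic interval of length $2^{p+1}$.
- For some $h\ge1$, they lie in dyadic intervals of length $2^q$ whose indices differ by $h$.

For fixed $p$ or $h$, the blocks have disjoint input intervals and disjoint output intervals. Each $p$ thus contributes norm $O(\sqrt\varepsilon)$, and each $h$ contributes $O(\sqrt\varepsilon\,e^{-(h-1)/4})$. The total is $O(\sqrt\varepsilon\ln\kappa)$. Adding the free response, which is bounded by (7), we obtain for every $x_0$ and $N$
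$$\sum_{k<N}E\,D[x_k]\le O(\varepsilon\ln^2\kappa)\,U_N,\qquad U_N:=Y[x_0]+\sum_{k<N}E\,\Omega[w_k]. \tag{8}$$

*Step 3: closing the loop.* Take $u_k=Kx_k$. By (6),
$$U_N=\sum_{k<N}E(Q_0[x_k]+|u_k|^2)+E\,Y[x_N].$$
Summing (5) and using (8) gives
$$\tfrac13U_N\le Y_i[x_0]+O(\varepsilon\ln^2\kappa)\,U_N .$$
For large $c_0$, the last coefficient is at most $1/6$. Then $U_N$ is bounded, so $\sum_kE|x_k|^2<\infty$. ∎

The *zero-sum iteration* uses $X_i$ in place of $Y_i$ in (2) and updates only $X_i$. Without noise, it is the recursion behind [4]. Setting $\mathcal C=0$ gives single-objective value iteration.

**Corollary 1.** Under Assumption 1 with $\eta\le\eta_0$, the zero-sum and single-objective iterations have admissible gains $K_2^{(i+1)}$ for all $i\ge6\kappa\ln\ln\kappa+c_0\kappa$.

**Proof.** Put $Y_i:=X_i$. The update of $Y_i$ now has the extra term $-\Lambda^T\Lambda$. This term is nonpositive, so Lemma 1 is unchanged. It is $O(\theta)$, and its difference between two steps is $O(\theta d_i)$. It is therefore absorbed in the error terms of (5), of Step 1, and of (14) in Appendix B. Estimate (15) there now controls all of $d_i$, so Lemma 2 also holds. Finally, the update is a min-max of an expression that is increasing in $X_i$, and $X_1\ge X_0$. Thus the sequence is nondecreasing, and the proof of case 2 applies. ∎

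## IV. A plant on which admissibility is late

**Theorem 3.** There are absolute constants $c_1,c_2,\kappa_0>0$ with the following property. For every $\gamma>0$, $\eta\in(0,\eta_0]$ and $\kappa\ge\kappa_0$, some system (1) with $A_2=0$, $C_2=0$ and at most $\kappa^3$ states satisfies Assumption 1, and its gain $K_2^{(i)}$ is inadmissible for every
$$1\le i\le\kappa\big(c_1\eta\ln\kappa-c_2\ln(1/\eta)\big).$$

By rescaling $C_1$ we may take $\gamma=1$. We no longer normalize $S$. Put
$$\ell=\lfloor\kappa/20\rfloor,\qquad m=\lfloor\sqrt\kappa\rfloor .$$

The plant has three parts. *Switches* have values that rise or fall at prescribed iterations. A *mixer* combines them so that its value contains the inverse of a nonsymmetric matrix. A *delay line* turns large row sums of this inverse into an unstable feedback.

The state is divided into blocks, each with its own weight and possibly its own control and disturbance. The next state of each block depends only on the state and inputs of one block, its parent. For block-diagonal $X_i$ and $Y_i$, equations (2)–(3) then split by parent. By induction, all value matrices and gains are block diagonal, and so is $S$. We bound $S$ by the *free cost*, meaning the cost with $u=v=0$.

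### A. Rising and Falling Switches

A *chain* is a finite sequence of blocks in which each block is the parent of the next. Its first block, the *entry*, is scalar and will be fed by the mixer.

**Lemma 3.** There is $r\in(\frac12,1)$, with $1-r$ between two positive absolute multiples of $\eta^2$, such that the following holds. For each $j\in\{1,\dots,m\}$ there are two chains without control, each with $O(\kappa)$ states, that satisfy Assumption 1 and have free cost at most $8$ at the entry. At iteration $\ell+1+t$, $t\ge0$, their $Y$-values at the entry are, up to $O(m/\kappa)$:

| | $t<j$ | $t\ge j$ |
|---|---|---|
| rising switch $j$ | $1$ | $3$ |
| falling switch $j$ | $1$ | $r$ |

**Proof.** See Appendix C. ∎

**Remark 2.** The disturbance acts only in the falling switches. For fixed $\eta$ and large $\kappa$, one such switch contradicts the inequality $P_2^{(i+1)}\ge P_2^{(i)}$ of [1, Lemma 5]. The proof given there treats a Nash pair as a joint minimizer of each cost, which it need not be.

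### B. The Mixer

Define
$$\sigma^2=\frac{2(1-r)}{1+r},\qquad \beta=\frac{\sigma}{20},\qquad T=\Big[\frac{\beta}{\beta+k-j}\Big]_{j,k=1}^m .$$
Both $\sigma$ and $\beta$ have order $\eta$, and $\sigma<1$. The Cauchy matrix $T$ is, up to a scalar, the classical Toeplitz matrix with a pure Fisher–Hartwig jump (see [16]). Let $T_t$ be its leading $t\times t$ block. Let $\Psi_t$ be $\frac12(T_t^{-1}+T_t^{-T})$, padded with zeros to size $m\times m$.

**Lemma 4.** The symmetric and antisymmetric parts of $T$ satisfy $\|T^{\rm s}-I\|\le4\beta^2$ and $\|T^{\rm a}\|\le4\beta$. For $1\le t\le m$,
$$\|\Psi_t\|\le2,\qquad e_t^T\Psi_t\mathbf 1\ge\tfrac12t^\beta .$$

**Proof.** At offset $d=k-j\ne0$, the entries of the two parts are
$$-\frac{\beta^2}{d^2-\beta^2}\qquad\text{and}\qquad\frac\beta d+\frac{\beta^3}{d(d^2-\beta^2)} .$$
Hilbert's inequality [17] states that the matrix with off-diagonal entries $1/(k-j)$ and zero diagonal has norm at most $\pi$. Together with $\sum_{d\ge1}(d^2-\frac14)^{-1}=2$, this gives the first two bounds. Hence $\|T_t-I\|\le\frac14$ and $\|\Psi_t\|\le2$.

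Let $T_ty=\mathbf 1$. The function $1+\sum_{k\le t}\beta y_k/(\lambda-k-\beta)$ vanishes at $\lambda=1,\dots,t$. It therefore equals $\prod_{k\le t}(\lambda-k)/(\lambda-k-\beta)$. Comparing residues at $t+\beta$ gives
$$y_t=\prod_{d=1}^{t-1}\Big(1+\frac\beta d\Big)\ge\prod_{d=1}^{t-1}\Big(1+\frac1d\Big)^\beta=t^\beta .$$
Transposing $T$ replaces $\beta$ by $-\beta$, so $e_t^TT_t^{-T}\mathbf 1=\prod_{d<t}(1-\beta/d)>0$. ∎

Set
$$R=\frac12I+\begin{bmatrix}I-T^{\rm s}&T^{\rm a}/\sigma\\ (T^{\rm a})^T/\sigma&(T^{\rm s}-I)/\sigma^2\end{bmatrix},\qquad V=\begin{bmatrix}0\\I_m\end{bmatrix}.$$
Lemma 4 gives $\frac14I\le R\le\frac34I$.

The mixer has state $\xi\in\mathcal R^m$, control $u\in\mathcal R^{2m}$ and weight $5I-V^TR^{-1}V\ge I$. It is the parent of all $2m$ switch entries, with the rising ones listed first. Their next state is
$$R^{-1}V\xi+(R^{-1}-I)^{1/2}u .$$
The free cost of the mixer is at most $(5+8\cdot16)I=133I$. For large $\kappa$, this is at most $\kappa$ times its weight. Let $M_i$ be the mixer block of $Y_i$.

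**Lemma 5.** For $1\le t\le m$,
$$M_{\ell+2+t}=5I-\sigma^2\Psi_t+O(m/\kappa). \tag{9}$$

**Proof.** Let $Z$ be the diagonal matrix of entry values at iteration $\ell+1+t$. Minimizing over $u$ gives
$$M_{\ell+2+t}=5I-V^TR^{-1}V+V^TR^{-1}\big(R^{-1}+Z^{-1}-I\big)^{-1}R^{-1}V .$$
This expression is Lipschitz in $Z$ on $\frac14I\le Z\le4I$, with an absolute constant. We may thus use the exact values of the table at a cost of $O(m/\kappa)$.

Let $U$ embed the $2t$ coordinates of the switches with $j\le t$. Then
$$Z^{-1}-I=UPU^T,\qquad P=\mathrm{diag}\big(-\tfrac23I_t,\ (r^{-1}-1)I_t\big).$$
By the choice of $\sigma$,
$$P^{-1}+U^TRU=\begin{bmatrix}-T_t^{\rm s}&T_t^{\rm a}/\sigma\\ (T_t^{\rm a})^T/\sigma&T_t^{\rm s}/\sigma^2\end{bmatrix}.$$
The Schur complement of the upper left block is $\sigma^{-2}T_t(T_t^{\rm s})^{-1}T_t^T$. Hence this matrix is invertible, and the lower right block of its inverse is $\frac12\sigma^2(T_t^{-1}+T_t^{-T})$. The Woodbury identity reduces the expression for $M_{\ell+2+t}$ to
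$$5I-V^TU(P^{-1}+U^TRU)^{-1}U^TV=5I-\sigma^2\Psi_t .\qquad∎$$

### C. The Delay Line and Proof of Theorem 3

Fix an integer $L\ge m$, and put $\varrho=1-1/\kappa$ and $\mu=\varrho^L/133$. The delay line has state $x\in\mathcal R^L$ and a scalar control $w$. It is its own parent and the parent of the mixer:
$$x^+=(w,x_1,\dots,x_{L-1})^T,\qquad \xi_a^+=\sqrt{\mu/m}\;x_{L+1-a}\quad(1\le a\le m).$$
Its weight is $Q_L=\kappa^{-1}\mathrm{diag}(1,\varrho,\dots,\varrho^{L-1})$.

Each entry of $x$ is passed to the mixer at most $m$ times. Thus the free cost from $x$ is at most
$$\sum_{j=1}^L(\varrho^{j-1}-\varrho^L+133\mu)x_j^2=\kappa Q_L[x].$$
The assembled plant therefore satisfies Assumption 1. In particular, Lemma 1 gives $0\le M_i\le\frac54\cdot133I$ for all $i$.

*The gain at one iteration.* Let $N=L+\ell+3$, and let the row vector $f$ be the delay-line block of $K_2^{(N+1)}$. Start the line at $\mathbf 1$, which amounts to setting the past inputs $w_s$, $-L\le s<0$, equal to $1$. Denote its state at time $k$ by $x(k)$. By dynamic programming, $f\mathbf 1$ is the first component $w_0$ of the minimizer of
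$$\sum_{k=0}^N\Big(w_k^2+Q_L[x(k)]+\frac\mu m\,M_{N-k}\big[(w_{k-L-1+a})_{a=1}^m\big]\Big). \tag{10}$$

As a function of $w_+=(w_0,\dots,w_N)$, the quadratic part of (10) is at least $|w_+|^2$. The linear part comes from the at most $m$ windows that contain both past and new inputs, and its coefficient vector has norm $O(\sqrt m)$. Hence the minimizer satisfies $|w_+|=O(\sqrt m)$.

The input $w_0$ occupies position $t$ of the window at time $k=L+1-t$. At that time $N-k=\ell+2+t$, so (9) applies. The positions before $t$ hold ones, and $\Psi_t$ vanishes on the positions after $t$. Stationarity of (10) in $w_0$ therefore reads
$$(2-\varrho^L+5\mu)w_0-\frac{\mu\sigma^2}{m}\sum_{t=1}^m\Big(e_t^T\Psi_t\mathbf 1+(w_0-1)\Psi_t[e_t]\Big)=O(m^{3/2}/\kappa).$$
The total coefficient of $w_0$ lies in $[1,7]$, and $m^{-1}\sum_{t\le m}t^\beta\ge m^\beta/2$. Lemma 4 now gives
$$f\mathbf 1=w_0\ge\frac{\mu\sigma^2m^\beta}{28}-O(1). \tag{11}$$
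We have $\mu\ge e^{-2L/\kappa}/133$ and $m\ge\kappa^{1/3}$, while $\sigma$ and $\beta$ have order $\eta$. For suitable $c_1$ and $c_2$, it follows that $f\mathbf 1>1$ whenever
$$m\le L\le L_*:=\kappa\big(c_1\eta\ln\kappa-c_2\ln(1/\eta)\big).$$

The closed-loop delay line is autonomous, with characteristic polynomial $\lambda^L-\sum_jf_j\lambda^{L-j}$. This polynomial is negative at $\lambda=1$, so it has a real root larger than one. Hence $K_2^{(L+\ell+4)}$ is inadmissible.

*The early iterations.* Take the scalar plant $x^+=(1+\alpha)x+\alpha u$ with $Q=1$ and $\alpha=5/\kappa$. The gain $-2$ has cost $5/(2\alpha-\alpha^2)\le\kappa$, so Assumption 1 holds. For $i\le\kappa/10$, comparison with zero control gives
$$Y_i\le\frac{e^{2\alpha i}-1}{2\alpha}<\frac1\alpha .$$
The pole under $K_2^{(i+1)}$ is then $(1+\alpha)/(1+\alpha^2Y_i)>1$.

*All iterations together.* Form the direct sum of the scalar plant and the plants above for all integers $L\in[m,L_*]$. It satisfies Assumption 1 and has $O(\kappa^{5/2}\ln\kappa)$ states, which is at most $\kappa^3$ for large $\kappa$. Since $m+\ell+4\le\kappa/10$ for large $\kappa$, some summand is unstable at every iteration $1\le i\le L_*$. ∎

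**Corollary 2.** Fix $\eta\in(0,\eta_0]$. Over systems of arbitrary dimension that satisfy Assumption 1, the worst-case index of the first admissible gain has order $\kappa\ln\kappa$ as $\kappa\to\infty$. The same holds for the index after which all gains are admissible.

**Proof.** Combine Theorem 2, case 1, with Theorem 3. ∎

**Remark 3.** Theorem 3 applies to every rule that stops the iteration and returns one of its gains, even a rule that knows the plant. For fixed $\eta$, the test (4) is thus passed within a constant factor of the best possible worst-case time. By Remark 1, the lower bound holds even when $\gamma$ exceeds the optimal attenuation level by any prescribed factor.

## V. Conclusion

At any fixed, sufficiently weak coupling, exact Q-learning from zero for the $H_2/H_\infty$ game needs order $\kappa\ln\kappa$ iterations in the worst case to produce an admissible policy. Its single-objective and zero-sum counterparts need $O(\kappa\ln\ln\kappa)$ on the same plants. A relative decrease of order $\eta^2$ in the $H_2$ value is enough to create this gap.

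The lower bound is asymptotic and uses a state dimension that grows with $\kappa$. We have not determined the coefficient of $\kappa\ln\kappa$, which our bounds place between $c_1\eta$ and $3$.

## VI. Appendix

### A. Proof of Lemma 1

Suppose $0\le X_i\le Y_i\le\frac54I$. Then $\|\mathcal C^TY_i\mathcal C\|\le2\theta<1$, so $I-\mathcal C^TX_i\mathcal C>0$.

For any solution of (2), put $\nu^2=|u|^2+Y_i[z]$. By the Cauchy–Schwarz inequality,
$$|v|^2=(\mathcal Cv)^TX_iz\le\sqrt{2\theta}\,|v|\,\nu .$$
Hence $|v|\le\sqrt{2\theta}\,\nu$ and $Y_i[\mathcal Cv]^{1/2}\le2\theta\nu$. The control $u$ minimizes $\nu$ for the given $v$. Comparison with the optimal disturbance-free control yields
$$\nu\le\big(\tfrac54(I-Q)[x]\big)^{1/2}+2\theta\nu .$$
For $x=0$ this forces $u=v=0$, so the square linear system (2) is nonsingular. For general $x$, using $(1-2\theta)^{-2}\le1+5\theta$ and $\eta\le1/25$, we obtain
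$$Y_{i+1}\le Q+\tfrac54(1+5\theta)(I-Q)\le\tfrac54I-\tfrac14Q+\tfrac{25}4\eta Q\le\tfrac54I .$$

Equation (3) gives $X_{i+1}\le Y_{i+1}$. Since $v$ maximizes the expression for $X_{i+1}$, comparison with $v=0$ gives $X_{i+1}\ge\mathcal T(X_i)\ge0$. This completes the induction.

As in relaxed dynamic programming [14], $\mathcal T(sI)\ge sI+(1-s)Q$ for $s\in[0,1]$. Thus $X_i\ge(1-(1-1/\kappa)^i)I$, which is at least $\frac12I$ for $i\ge\kappa$. The bounds on $G$ and $\Lambda$ follow from $G^TY_iG\le Y_{i+1}$ and $\Lambda=\mathcal C^TX_iG$. ∎

### B. Proof of Lemma 2

A tilde marks an index shifted by $j$. Within a single step, write $X,Y,d$ for $X_i,Y_i,d_i$, and $Y^+$ for $Y_{i+1}$.

*One step.* Subtracting the two copies of (2) gives
$$\begin{aligned}(I+\mathcal B^TY\mathcal B)\,\delta K&=-\mathcal B^T(\delta Y\tilde G+Y\mathcal C\,\delta\Lambda),\\ \delta\Lambda&=\mathcal C^T(\delta X\tilde G+X\,\delta G),\\ \delta G&=\mathcal B\,\delta K+\mathcal C\,\delta\Lambda .\end{aligned} \tag{12}$$
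Since $\mathcal B(I+\mathcal B^TY\mathcal B)^{-1}\mathcal B^T\le Y^{-1}\le2I$, we obtain $\|\delta G\|\le O(d)+O(\theta)\|\delta G\|$. Hence
$$\delta G=O(d),\qquad\delta\Lambda=O(\sqrt\theta\,d). \tag{13}$$
In the difference of the two updates of $Y$, the terms containing $\delta K$ cancel by (2). What remains is
$$\begin{aligned}\delta Y^+&=G^T\delta Y\tilde G+(\mathcal C\,\delta\Lambda)^T\tilde Y\tilde G+G^TY\mathcal C\,\delta\Lambda\\&=G^T\delta Y\tilde G+O(\theta d).\end{aligned} \tag{14}$$

*Two trajectories.* Put $i_0=\lceil\kappa\rceil$, $N=i-i_0$ and $\rho=1-4/(5\kappa)$. Start two trajectories $x_t$ and $\tilde x_t$ from the same unit vector $x$, driven by the same noise. At time $t<N$, the first uses both gains of index $i-t$, and the second uses those of index $i+j-t$.

Since $G^TYG\le Y^+-Q\le\rho Y^+$, both $E|x_t|^2$ and $E|\tilde x_t|^2$ are $O(\rho^t)$. Define
$$b_i=\rho^N+\theta\sum_{t<N}\rho^td_{i-1-t}^2 .$$
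Iterating (14) gives $\|\delta Y_i\|=O\big(\rho^N+\theta\sum_{t<N}\rho^td_{i-1-t}\big)$. By the Cauchy–Schwarz inequality,
$$\|\delta Y_i\|^2=O(b_i). \tag{15}$$

*The distance between the trajectories.* At time $t$, with the matrices of that step, put
$$g_t=\tilde x_t-x_t,\qquad \pi_t=\tilde Y^+\tilde x_t-Y^+x_t,\qquad s_t=|g_t|+d_{i-1-t}|\tilde x_t| .$$
Let $z=Gx_t$, $\tilde z=\tilde G\tilde x_t$ and $p=\tilde Y\tilde z-Yz$. By (13), $|p|=O(s_t)$ and $|\tilde v_t-v_t|=O(\sqrt\theta\,s_t)$.

We have $Y^+=Q+(\mathcal A+\mathcal C\Lambda)^TYG$ and $\tilde u_t-u_t=-\mathcal B^Tp$. These identities give
$$\begin{aligned}g_t^T\pi_t={}&Q[g_t]+|\tilde u_t-u_t|^2+(\tilde z-z)^Tp\\&+\big(\mathcal C\Lambda g_t-\mathcal C(\tilde v_t-v_t)\big)^Tp+(\mathcal C\,\delta\Lambda\,g_t)^T\tilde Y\tilde z .\end{aligned}$$
The second line is $O(\theta s_t^2)$, and $E(\tilde z-z)^Tp=E\,g_{t+1}^T\pi_{t+1}$. Here $\pi_N=\tilde Y_{i_0}\tilde x_N-Y_{i_0}x_N$. Sum over $t<N$, using $g_0=0$ and $E\,g_N^T\pi_N=O(\rho^N)$:
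$$\frac1\kappa\sum_{t<N}E|g_t|^2\le O(\rho^N)+O(\theta)\sum_{t<N}Es_t^2 .$$
Since $\theta\kappa=\eta$ is small, the terms in $|g_t|^2$ on the right can be absorbed. This yields $\theta\sum_{t<N}Es_t^2=O(b_i)$, and hence
$$\sum_{t<N}E|\tilde v_t-v_t|^2=O(b_i). \tag{16}$$

*The rate.* By (3),
$$(Y_i-X_i)[x]=\sum_{t<N}E|v_t|^2+O(\rho^N),$$
and the same holds for the shifted sequence. Both sums are $O(1)$. Thus (16) gives $\|\delta Y_i-\delta X_i\|^2=O(b_i)$, and (15) then gives $d_i^2=O(b_i)$.

Finally, $b_{i_0}=1$ and, for small $\eta_0$,
$$b_{i+1}=\rho b_i+\theta d_i^2\le(\rho+O(\theta))\,b_i\le\Big(1-\frac2{3\kappa}\Big)b_i .$$
Therefore $d_i=O(e^{-i/(3\kappa)})$. ∎

### C. Proof of Lemma 3

Both chains have stages $0,1,\dots,\ell+j$. We take $\kappa$ large enough that $\ell+m\le\kappa/10$ and $\kappa/\ell\le21$.

*Rising switch.* Each stage copies a scalar from the preceding one. Stage $0$ has weight $1$, and the other stages have weight $10/\kappa$. The last stage has the additional weight $2y$, where $y=1+10\ell/\kappa$. The free cost is at most $5$ at the entry and at most $4$ elsewhere, so $S\le\kappa Q$.

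Iteration $i$ counts the weights of stages $0,\dots,i-1$. Up to $O(m/\kappa)$, the entry value at iteration $\ell+1+t$ is therefore $y$ for $t<j$ and $3y$ for $t\ge j$. Rescaling the entry coordinate divides these values by $y$.

*Falling switch.* Put $\tau=\eta/200$. Stage $0$ has state $a_0$ and weight $1$. Stage $s\ge1$ has state $(a_s,b_s)$ and cost $(10/\kappa)(a_s^2+b_s^2)$. With $b_0:=a_0$, the transitions are
$$b_s^+=b_{s-1},\qquad a_s^+=\begin{cases}a_{s-1}+\sqrt{\tau/\ell}\;v_s,&s\le\ell,\\ a_{s-1},&s>\ell .\end{cases}$$
Stage $\ell$ has the additional cost $a_\ell^2$. The last stage has the additional cost $(a_{\ell+j}-\chi b_{\ell+j})^2$, where $\chi\in(0,2)$ is chosen below.

The free cost is at most $7I$ at stages $s\ge1$ and at most $15$ at the entry. Thus $S\le\kappa Q$. Different components of $v$ enter different blocks, so
$$\kappa\|C_1^TSC_1\|\le7\kappa\tau/\ell\le\eta .$$

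There is no control. Hence $X_i$ is the value of a finite-horizon maximization over $v$, and $Y_i$ is the state cost along the maximizer. Take $a_0=1$. The cost of stages $0,\dots,\ell$ has the form
$$\Phi(v)=|o+Hv|^2,\qquad v\in\mathcal R^\ell .$$
The vector $o$ and the matrix $H$ have nonnegative entries, with $2\le|o|^2\le3$ and $\|H\|^2\le2\tau$. One component of $o+Hv$ is $a_\ell=1+h^Tv$, where $h=\sqrt{\tau/\ell}\,\mathbf 1$.

For the moment, omit the weights $10/\kappa$ after stage $\ell$. For $t<j$, the disturbance maximizes $\Phi(v)-|v|^2$. The maximizer and the $Y$-value are
$$v^0=(I-H^TH)^{-1}H^To,\qquad y_0=\Phi(v^0)\in[2,4].$$
Define
$$p=(I-H^TH)^{-1}h,\qquad v^1=v^0-\frac\tau2p,\qquad \chi=1+h^Tv^1+\frac\tau2 .$$
Both $|v^0|$ and $|p|$ are $O(\sqrt\tau)$, so $\chi=1+O(\tau)$.

For $t\ge j$, the disturbance maximizes the strictly concave function
$$\Phi(v)+(1+h^Tv-\chi)^2-|v|^2 .$$
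Half of its gradient at $v^1$ is $(I-H^TH)(v^0-v^1)-\frac\tau2h=0$. Thus $v^1$ is the maximizer. Since $\nabla\Phi(v^0)=2v^0$, the new $Y$-value is
$$y_1=\Phi(v^1)+\frac{\tau^2}4=y_0-\tau\,p^Tv^0+\frac{\tau^2}4\big(1+|Hp|^2\big).$$
The Neumann series and the nonnegativity of $H$ and $o$ give $p\ge h$ and $v^0\ge H^To\ge h$, entry by entry. Hence $\tau\le p^Tv^0=O(\tau)$. Also $|Hp|\le1$. It follows that
$$\tau^2/2\le y_0-y_1=O(\tau^2).$$

Restoring the omitted weights adds a multiple of $(1+h^Tv)^2+1$, with coefficient $O(m/\kappa)$, to a uniformly concave quadratic objective. This changes the maximizer and the $Y$-value by $O(m/\kappa)$.

Finally, rescale the entry coordinate so that its values are divided by $y_0$. The free cost at the entry becomes at most $8$. The ratio $r=y_1/y_0$ does not depend on $j$ and has the stated properties. ∎

## References

[1] X. Jiang, L. Wang, D. Zhao and L. Shi, "Model-free reinforcement learning for $H_2/H_\infty$ control of stochastic discrete-time systems," arXiv:2311.14992, 2023.

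[2] D. J. N. Limebeer, B. D. O. Anderson and B. Hendel, "A Nash game approach to mixed $H_2/H_\infty$ control," *IEEE Trans. Autom. Control*, vol. 39, pp. 69–82, 1994.

[3] W. Zhang, Y. Huang and L. Xie, "Infinite horizon stochastic $H_2/H_\infty$ control for discrete-time systems with state and disturbance dependent noise," *Automatica*, vol. 44, 2008.

[4] A. Al-Tamimi, F. L. Lewis and M. Abu-Khalaf, "Model-free Q-learning designs for linear discrete-time zero-sum games with application to H-infinity control," *Automatica*, vol. 43, 2007.

[5] Q. Wei, D. Liu and H. Lin, "Value iteration adaptive dynamic programming for optimal control of discrete-time nonlinear systems," *IEEE Trans. Cybern.*, vol. 46, 2016.

[6] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu and J. Daafouz, "Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229, 2026.

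[7] L. Grüne, "Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[8] L. Grüne, J. Pannek, M. Seehafer and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," arXiv:1006.2529, 2010.

[9] X. Zhang and T. Başar, "Revisiting LQR control from the perspective of receding-horizon policy gradient," arXiv:2302.13144, 2023.

[10] S. Shi, A. Tsiamis and B. De Schutter, "Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control," arXiv:2301.07876, 2023.

[11] R. R. Bitmead, M. Gevers, I. R. Petersen and R. J. Kaye, "Monotonicity and stabilizability properties of solutions of the Riccati difference equation: propositions, lemmas, theorems, fallacious conjectures and counterexamples," *Syst. Control Lett.*, vol. 5, 1985.

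[12] G. Salizzoni, S. Hall and M. Kamgarpour, "Bridging finite and infinite-horizon Nash equilibria in linear quadratic games," arXiv:2508.20675, 2025.

[13] G. Salizzoni, S. Hall, B. Nortmann and M. Kamgarpour, "Stability and equilibrium selection in receding horizon linear-quadratic games," arXiv:2612.03437, 2026.

[14] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[15] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[16] A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed. Springer, 2006.

[17] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
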